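# Sharp Rates for Learning Tensor Representations in Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Guo, Hsu and Mandal model meta-learning with task side information by an order-3 tensor of rank $r$. Their main theorem bounds the error in recovering the $d_1\times d_2\times T$ tensor of $T$ training tasks from $N$ samples with noise level $\sigma$. We determine the minimax rate of this problem for independent Gaussian features. With $\tau=\sigma\sqrt{T/N}$, the optimal squared Frobenius error has order
$$r\min\{T,\ T\tau+d_2+d_1\tau^2\}$$
whenever $d_2\ge 2r$ and $N\gtrsim r(T+d_1)\log^3T$. The rate contains no logarithms, and the factors need not be orthogonal. At constant noise and with $T\gtrsim d_2$, a small relative error therefore needs only $\tilde O(r(T+d_1))$ samples, where the earlier bound needs order $T^2(d_1+d_2)$. Our lower bound also shows that the earlier bound is false for very large $N$. Finally, we find the optimal error per column, $\sqrt{\tau d_2/T}+d_2/T$, for the factor that acts on the side information.

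## 1 Introduction

When related prediction tasks share a low-dimensional representation, a learner can pool their data to find it and then fit a new task from a few examples. Tasks often come with a description as well, such as the attributes of an item in a recommender system. Deng, Guo, Hsu and Mandal [1] incorporate such descriptions by taking the response to be a low-rank trilinear function of an input, an observed task feature and a hidden task feature.

Their main result concerns the tensor $B$ whose $t$-th slice is the bilinear form of training task $t$. For well-conditioned covariances, [1, Theorem 1] states that tensor regression achieves
$$\|\hat B-B\|_F^2\lesssim \frac{\sigma^2T^2D_1^2\,r}{N}\quad\text{if } N\gtrsim rD_1^2,\qquad D_1^2\asymp d_1T+d_2T+d_1d_2. \tag{1}$$

Two features of (1) call for a closer look. It requires more than $d_1$ samples per task, enough to solve each task separately. It also tends to zero as $N\to\infty$ with $T$ fixed, although each slice of $B$ is probed along only one observed task feature. This leads to two questions. (1) How accurately can $B$ and its factors be learned? (2) Can this accuracy be reached with few samples per task?

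### 1.1 Contributions

**Estimation.** Theorem 1 gives an estimator with squared error $O(r\min\{T,\,T\tau+d_2+d_1\tau^2\})$ from $\tilde O(r(T+d_1))$ samples. It also recovers the individual columns of the first two factors. It runs in polynomial time if $r=O(\log T)$ or $T\gtrsim r^5$. Otherwise its initialization takes time $e^{O(r)}T$.

**Lower Bounds.** Theorem 3 shows that all three terms are necessary, and that our rate for the second factor is optimal. We take the hidden task features to be Gaussian and independent of the observed ones, as in [1, Theorem 3]. Bound (1) was stated without such an assumption, but Proposition 1 shows that $B$ cannot be learned in that generality.

**Meta-Test Phase.** Theorem 2 uses the recovered columns to choose the components that matter for a new task. The cost of fitting the task is $O(\sigma^2r/N_2)$ from $N_2$ samples, and less when its side information activates few components.

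### 1.2 Related Work

Shared linear representations without side information were analyzed by Tripuraneni, Jin and Jordan [2] and Du et al. [3]. Optimal or nearly optimal rates are due to Niu et al. [4], Ding, Du and Fang [5], and Cai, Chakraborty and Kpotufe [6]. In the present model these results address the span of the first factor and the regression vectors of the tasks. They do not determine the second factor or $B$. Our term $d_1\tau^2$ is the familiar one from this literature, and our first stage is a variant of alternating minimization [7, 8]. We know of no later improvement of (1), and of no lower bound for this model.

The closest work in technique is by Baby, Das, Nagaraj and Netrapalli [9]. Among other things, they estimate $f\in\mathbb R^d$ from $n$ observations of $\langle f,x\rangle$ multiplied by Gaussian noise. Iterative reweighting gives them squared error $\tilde O(1/n+d^2/n^2)$. This is the rank-one, noiseless case of our second factor, so the fast rate $d_2/T$ in that case is theirs, up to logarithms. We treat an unknown mixture of $r$ such signals, find the sharp effect of additive noise, and estimate the hidden multipliers. Their lower bound concerns a different parameter, the mean regression vector.

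Several other ideas are borrowed. Working in shrinking bands comes from margin-based learning of halfspaces [10]. Independent replicas of a task statistic appear in [4, 11]. Identifying sources through changes in variance is classical [12]; see [13] for multi-task identifiability, and [14] for recent rates with variances bounded away from zero. Our rates come from variances that approach zero. The initialization draws on characteristic-function contrasts [15], eigenmatrices of fourth moments [16] and random contractions [17]. The lower bounds use a continuum Fano inequality [18].

## 2 Preliminaries

**Response model.** Task $t\in[T]$ has an observed feature $Y_t\in\mathbb R^{d_2}$ and a hidden feature $Z_t\in\mathbb R^{d_3}$. The system tensor is $A=\sum_{s=1}^rA^1_s\otimes A^2_s\otimes A^3_s$, where $A^k_s$ is column $s$ of $A^k\in\mathbb R^{d_k\times r}$. Put
$$g_t=A^{2\top}Y_t,\qquad \xi_t=A^{3\top}Z_t,\qquad w_{ts}=g_{ts}\xi_{ts},\qquad \theta_t=A^1w_t .$$
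Then $A(X,Y_t,Z_t)=\langle X,\theta_t\rangle=X^\top B_tY_t$, where
$$B_t=\sum_{s=1}^r\xi_{ts}A^1_sA^{2\top}_s .$$
The target $B$ has slices $B_1,\dots,B_T$. It is denoted $A\times_3\mathcal Z$ in [1].

**Training data.** For $i\in[N]$ we observe $X_i$, a task index $t(i)$, the feature $Y_{t(i)}$, and
$$R_i=\langle X_i,\theta_{t(i)}\rangle+\varepsilon_i,\qquad \varepsilon_i\sim \mathrm N(0,\sigma^2).$$

**Meta-test data.** A new task has features $(Y_0,Z_0)$ and supplies $N_2$ samples. The excess risk of $\hat\theta_0$ is $\mathbb E_X\langle X,\hat\theta_0-\theta_0\rangle^2$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_j(\cdot)$ for the $j$-th singular value, and $e_j$ for the standard basis vectors. For factor matrices, $\operatorname{dist}$ is the Frobenius distance after scaling all columns to unit length, minimized over their order and signs. Throughout,
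$$\tau=\sigma\sqrt{\frac TN},\qquad \bar\tau=\tau+\frac1T,\qquad \rho=\tau+\frac{d_2}T+\frac{d_1\tau^2}T,\qquad \delta_*=\sqrt{\frac{\tau d_2}T}+\frac{d_2}T .$$

## 3 Estimation

We begin with an obstruction, proved in Appendix A.

**Proposition 1.** *Suppose $Z_t$ may depend on $Y_t$, as the model of [1] allows. There are two rank-one instances, in which $X_i$, $Y_t$ and $Z_t$ are each standard Gaussian, that generate identical data for every $N$ and whose targets satisfy $\|B-B'\|_F^2\sim\chi^2_{2T}$.*

We therefore work under the following assumptions. The first three are those of [1, Theorem 1].

- **(A1)** $X_i\sim \mathrm N(0,\Sigma)$.
- **(A2)** $Y_t\sim \mathrm N(0,\Sigma_y)$.
- **(A3)** $t(i)$ is uniform on $[T]$.
- **(A4)** $Z_t\sim \mathrm N(0,I)$, and all the $X_i,Y_t,Z_t,t(i),\varepsilon_i$ are independent.
- **(B)** $A^3$ has orthonormal columns, $A^1$ and $A^2$ have unit columns, and $r\le\min\{d_1,d_2\}$. All singular values of $A^1,A^2,\Sigma,\Sigma_y$ lie in $[1/\kappa,\kappa]$.

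The learner knows $r,\sigma,\kappa,\Sigma$ and $\Sigma_y$. Under these assumptions $\mathbb E\|B\|_F^2=rT$.

### 3.1 Localization Based Estimation

We first whiten $X$ and $Y$. The first two factors then have columns
$$a_s=\|\Sigma_y^{1/2}A^2_s\|\,\Sigma^{1/2}A^1_s,\qquad b_s=\Sigma_y^{1/2}A^2_s/\|\Sigma_y^{1/2}A_s^2\|.$$
Their singular values are bounded above and below in terms of $\kappa$, and undoing the whitening changes errors by at most a constant factor. The algorithm and Appendix B use these coordinates.

Suppose $U\in\mathbb R^{d_1\times r}$ has orthonormal columns that nearly span $A^1$. Regressing the responses of task $t$ on $U^\top X$ gives a noisy copy $V_t$ of $Mw_t$, where $M=U^\top A^1$. Let $u_s$ be a unit vector parallel to $M^{-\top}e_s$. Then $\langle u_s,V_t\rangle$ is close to a multiple of $\langle b_s,Y_t\rangle\xi_{ts}$. It is therefore small whenever $Y_t$ is near the hyperplane $b_s^\perp$. Such tasks are very informative about both $u_s$ and $b_s$.

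To select these tasks, let $\varphi$ be the standard normal density and define, for $0<h\le1$,
$$k_h(y)=\frac{3(3-5y^2/h^2)}{8h\varphi(y)}\mathbf 1_{|y|\le h},\qquad l_h(y)=\frac{3y}{4h^3\varphi(y)}\mathbf 1_{|y|\le h}.$$
For $y\sim \mathrm N(0,1)$, direct integration gives
$$\mathbb E[k_h(y)\,(1,y,y^2)]=(1,0,0),\qquad \mathbb E[l_h(y)\,(1,y,y^2)]=(0,\tfrac12,0). \tag{2}$$
Given unit vectors $u\in\mathbb R^r$ and $v\in\mathbb R^{d_2}$, and a task with two independent fits $V^1,V^2$, set $y=\langle v,Y\rangle$ and
$$\Gamma=k_h(y)\langle u,V^1\rangle V^2,\qquad \Lambda=l_h(y)\langle u,V^1\rangle\langle u,V^2\rangle(Y-yv).$$
Let $\bar\Gamma,\bar\Lambda$ be their averages over a batch of tasks. The update with step size $\alpha$ is
$$u\leftarrow\frac{u-\alpha\bar\Gamma}{\|u-\alpha\bar\Gamma\|},\qquad v\leftarrow\frac{v+\alpha\bar\Lambda}{\|v+\alpha\bar\Lambda\|}. \tag{3}$$

The constants in the following algorithm are fixed in Appendix B.

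**Algorithm 1 (Localization Based Estimation).** If $\rho>c_*$, return $\hat B=0$. Otherwise keep $n=\lfloor N/2T\rfloor$ samples of each task. Split the tasks into two halves, and take disjoint groups $\mathcal T_1,\dots,\mathcal T_5$ of size $T_0=\lfloor T/10\rfloor$ from the first half.

1. Compute $U$ from $\mathcal T_1$ as in Lemma 2.
2. For every other task, regress $R$ on $U^\top X$ in four disjoint batches of size $\lfloor n/4\rfloor$. Call the coefficients $V^1_t,\dots,V^4_t$.
3. Compute $r$ initial pairs $(u,v)$ from $\mathcal T_2,\mathcal T_3,\mathcal T_4$ as in Lemmas 3 and 4.
4. Let $\delta_k=\delta_0(1-c_1)^k$, and let $K$ be the largest integer with $\delta_K\ge C_2\delta_*$. For $k=0,\dots,K-1$, apply (3) to every pair, with bandwidth $h_k=\delta_k+\bar\tau$ and $m_k=\lceil C_1(K-k)d_2h_k/\delta_k^2\rceil$ fresh tasks from $\mathcal T_5$. Call the results $(\hat u_s,\hat b_s)$.
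5. Obtain $\tilde\Phi$ from $[\hat u_1,\dots,\hat u_r]$ by raising all singular values below $c_0$ to $c_0$. Set $\hat A^1=[\hat a_1,\dots,\hat a_r]=U\tilde\Phi^{-\top}$ and $\hat A^2=[\hat b_1,\dots,\hat b_r]$.
6. With $h_*=\tau+d_2/T$, set for each task in the second half
$$\hat\xi_{ts}=\frac{\langle\hat u_s,V_t^1\rangle}{\langle\hat b_s,Y_t\rangle}\mathbf 1\{|\langle\hat b_s,Y_t\rangle|>h_*\},\qquad \hat B_t=\sum_s\hat\xi_{ts}\hat a_s\hat b_s^\top .$$
7. Exchange the halves and repeat to obtain the remaining slices.

**Theorem 1.** *For every $\kappa\ge1$ and $\beta\in(0,1)$ there are constants $C_*,c_*,C>0$ with the following property. Suppose (A1)–(A4) and (B) hold, and $N\ge C_*\,r(T+d_1)\log^3(2T)$. Then, with probability at least $1-\beta$,*
$$\|\hat B-B\|_F^2\le Cr\min\{T,\ T\tau+d_2+d_1\tau^2\}.$$
*If $\rho\le c_*$, then on the same event, with one ordering of the columns for both factors,*
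$$\operatorname{dist}(\hat A^2,A^2)\le C\sqrt r\,\delta_*,\qquad \operatorname{dist}(\hat A^1,A^1)\le C\sqrt r\,\big(\delta_*+\sigma\sqrt{d_1/N}\big).$$
*The running time is $\operatorname{poly}(N,d_1,d_2)+e^{O(r)}T$. It is $\operatorname{poly}(N,d_1,d_2)$ if $T\ge C_*r^5$.*

The proof is in Appendix B. Its main step shows that (3) shrinks an error $\delta$ by a constant factor using about $d_2(\delta+\tau)/\delta^2$ tasks. These batch sizes grow geometrically, so splitting the tasks costs no logarithm. The replicas and the identities (2) remove the bias caused by noise, which lets the error fall below the bandwidth. In step 6, a fraction of order $h_*$ of the hidden coordinates is multiplied by a number too small to invert. This accounts for the error $rTh_*=r(T\tau+d_2)$.

In our notation, the right side of (1) is at least of order $r(T\tau)^2(d_1+d_2)$. This dominates each of our three terms once $\tau\ge1/T$. For example, take $\sigma=1$, $d_1=d_2=d$, and $T$ at least a large multiple of $d$. To make $\|\hat B-B\|_F^2$ a small fraction of $rT$, bound (1) needs $N\gtrsim dT^2$. Theorem 1 needs $N\gtrsim rT\log^3T$.

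### 3.2 Meta-Test

Return to the original coordinates and scale the estimated columns to unit length. Given $Y_0$, select
$$S=\{s:\langle\hat A^2_s,Y_0\rangle^2>\sigma^2/N_2\},$$
and let $\hat\theta_0$ be the least squares fit in $\operatorname{span}\{\hat A^1_s:s\in S\}$.

**Theorem 2.** *Assume (A1) and (B). Suppose that, up to signs and a common ordering, $\|\hat A^k-A^k\|_F\le\delta$ for $k=1,2$. Fix any $Y_0$, let $Z_0\sim \mathrm N(0,I)$, and let $N_2\ge2r+2$. The expected excess risk is at most*
$$C(\kappa)\Big(\sum_{s=1}^r\min\Big\{\langle A^2_s,Y_0\rangle^2,\frac{\sigma^2}{N_2}\Big\}+\delta^2\|Y_0\|^2\Big).$$

The proof is in Appendix C. For comparison, [1, Theorem 2] has terms of order $r^2/(\eta^2N_2)$ and $r^2\delta^2/\eta^2$, and assumes $|\langle\hat A^2_s,Y_0\rangle|\ge\eta\|Y_0\|$ for all $s$. That result holds with high probability for fixed $Z_0$ and sub-Gaussian inputs, while ours is in expectation for Gaussian ones.

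## 4 Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Assume (A1)–(A4) with identity covariances. Let $d_2\ge2r$ and $d_1,d_3\ge r$, and let $N,T\ge1$ and $\sigma\ge0$ be arbitrary.*

*(a) For every estimator $\hat B$ there is a tensor $A$ with orthonormal factors such that, with probability at least $c$,*
$$\|\hat B-B\|_F^2\ge cr\min\{T,\ T\tau+d_2+d_1\tau^2\}.$$

*(b) For every estimator $\hat A^2$ there is a tensor $A$ with orthonormal factors such that, with probability at least $c$,*
$$\operatorname{dist}(\hat A^2,A^2)\ge c\sqrt r\min\{1,\delta_*\}.$$

The proof is in Appendix D. It first shows that the data leave each column of $A^2$ uncertain at scale $\delta_*$. Even without noise, this makes the sign of $g_{ts}$, and hence of $\xi_{ts}$, ambiguous for about $d_2$ tasks.

Since $\beta$ is arbitrary in Theorem 1, the two theorems give the minimax rates for $B$ and $A^2$ in the stated ranges. Theorem 3 also shows that the error does not vanish as $N\to\infty$ with $T$ fixed. So neither (1) nor the bound $O(\sqrt{d_2r/N})$ for $A^2$ in [1, Theorem 3] holds as stated, even for $r=1$ and independent standard Gaussian features.

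## 5 Conclusion and Open Questions

We have found the optimal error for the task tensor and for the side-information factor. Both are limited by the number of tasks, and both can be attained with few samples per task.

Several questions remain. We do not claim that the bound for $A^1$ is optimal, and the logarithms in the condition on $N$ may be removable. We do not know the smallest $T$ that permits polynomial time for large $r$; a computational gap is known in independent component analysis [19]. Unknown covariances and non-Gaussian task features are also open.

## Appendix A. Non-identifiability under Dependent Task Features

*Proof of Proposition 1.* Take $r=d_3=1$, $d_2\ge2$, $A^1=e_1$ and $A^3=1$. In the first instance, let $A^2=e_1$ and $Z_t=Y_{t2}$. In the second, let $A^2=e_2$ and $Z_t=Y_{t1}$. Both give $R_i=X_{i1}Y_{t(i)1}Y_{t(i)2}+\varepsilon_i$. The slices are $Y_{t2}e_1e_1^\top$ and $Y_{t1}e_1e_2^\top$, so $\|B-B'\|_F^2=\sum_t(Y_{t1}^2+Y_{t2}^2)$. ∎

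The gap in the proof of (1) lies in its restricted strong convexity lemma, which averages over $Y_t$ and then treats the design as a Gaussian process. Since $Y_t$ is drawn once per task, the design annihilates every tensor $x\otimes y\otimes e_t$ with $y\perp Y_t$, however large $N$ is.

## Appendix B. Proof of Theorem 1

Here $c,C$ depend only on $\kappa$ and $\beta$, and $O(x)$ denotes a quantity of norm at most $Cx$. The constants $c_*$ (small) and $C_*$ (large) are chosen last. Call an event *likely* if it has probability at least $1-\beta/100$ given the success of the earlier steps. The two runs together use fewer than 100 such events. We use standard Gaussian, net, concentration and perturbation bounds from [21].

If $\rho>c_*$, the claim follows from $\mathbb E\|B\|_F^2=rT$ and Markov's inequality. So assume $\rho\le c_*$. Then $T\ge d_2/c_*\ge r/c_*$. Every task has at least $n$ samples except with probability $Te^{-N/8T}$, so this is likely. We condition on such an assignment.

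**Reduction to $r$ dimensions.** By Lemma 2 it is likely that
$$\zeta:=\|(I-UU^\top)A^1\|\le C\big(\sigma\sqrt{d_1/N}+1/T\big)\le C\sqrt\rho . \tag{4}$$
Condition on such a $U$. Then $M=U^\top A^1$ has singular values in $[c,C]$, and $M^\top u_s=\lambda_se_s$ with $|\lambda_s|\in[c,C]$. The matrix
$$\Phi=[u_1,\dots,u_r]=M^{-\top}\operatorname{diag}(\lambda)$$
has $\sigma_r(\Phi)\ge c_0$ for a constant $c_0$. Since $\Phi$ and $A^2$ are well conditioned,
$$\|u_i\pm u_j\|\ge c_0,\qquad 1-\langle b_i,b_j\rangle^2\ge c\qquad(i\ne j). \tag{5}$$

For a task outside $\mathcal T_1$, Lemma 1 gives $V^i=Mw+\eta^i$. Given $(Y,\xi)$, the $\eta^i$ are independent and centered. Hence
$$\mathbb E[V^2V^{1\top}\mid Y]=M\operatorname{diag}(g_1^2,\dots,g_r^2)M^\top. \tag{6}$$

Fix a unit vector $v$, and let $|\cdot|_y$ be the $L^{12}$ norm conditional on $\langle v,Y\rangle=y$. Then $|g_j|_y\le C(1+|y|)$. For $x\in\mathbb R^r$ we have
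$$|\langle x,w\rangle|_y\le C\Big(\sum_jx_j^2|g_j|_y^2\Big)^{1/2},\qquad |\langle x,\eta^i\rangle|_y\le C\bar\tau(1+|y|)\|x\|. \tag{7}$$
The first bound follows from Minkowski's inequality, because $\langle x,w\rangle\sim \mathrm N(0,\sum_j x_j^2g_j^2)$ given $Y$. For the second, Lemma 1 applies with $\varsigma\le\sigma+\zeta\|w\|$ and gives the bound $C\|x\|(\sigma+\zeta\sqrt r(1+|y|))/\sqrt n$. Now $\zeta\sqrt{r/n}\le C\bar\tau$ by (4), since $rd_1\le N$ and $r\le n$.

**Recovering $A^2$.** By Lemma 3 it is likely that, after reordering, the $s$-th initial pair is within $\delta_0$ of $(\pm u_s,\pm b_s)$ in each component. We may take both signs positive. A sign change of $u_s$ is absorbed in $\lambda_s$, and one of $b_s$ in $\xi_{\cdot s}$.

Since $\delta_*\le2\rho$, we have $K\ge0$. Also $h_k/\delta_k^2\le(1-c_1)^{K-k}(1/\delta_K+\bar\tau/\delta_K^2)$. Therefore
$$\sum_{k<K}m_k\le CC_1d_2\Big(\frac1{\delta_K}+\frac{\bar\tau}{\delta_K^2}\Big)\le\frac{3CC_1T}{C_2}\le T_0$$
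for large $C_2$, so step 4 has enough tasks. Apply Lemma 5 in round $k$ with $j=K-k$. The total failure probability is at most $r\sum_{j\ge1}\beta/(200j^2d_2)\le\beta/100$. So it is likely that
$$\|\hat u_s-u_s\|,\ \|\hat b_s-b_s\|\le\delta_K\le C\delta_*\quad\text{for all } s. \tag{8}$$
This proves the bound for $A^2$.

**Recovering $A^1$.** Let $\hat\Phi=[\hat u_1,\dots,\hat u_r]$. Mirsky's inequality says that $\sum_j(\sigma_j(\hat\Phi)-\sigma_j(\Phi))^2\le\|\hat\Phi-\Phi\|_F^2$. It follows that $\|\tilde\Phi-\hat\Phi\|_F\le\|\Phi-\hat\Phi\|_F$, and so $\|\tilde\Phi-\Phi\|_F\le C\sqrt r\delta_*$.

Both $\tilde\Phi^{-1}$ and $\Phi^{-1}$ have norm at most $1/c_0$. Moreover, $U\Phi^{-\top}\operatorname{diag}(\lambda)=UU^\top A^1$. Consequently
$$\|\hat A^1\|\le C,\qquad \|\hat A^1\operatorname{diag}(\lambda)-A^1\|_F\le C\sqrt r(\delta_*+\zeta). \tag{9}$$
Together with (4), this proves the bound for $A^1$.

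**Recovering $B$.** Condition on the first half, assuming (8) and (9), and take a task from the second half. Let $y=\langle\hat b_s,Y\rangle$. Then
$$\langle\hat u_s,V^1\rangle-\lambda_sy\xi_s=\lambda_s\langle b_s-\hat b_s,Y\rangle\xi_s+\langle\hat u_s-u_s,Mw\rangle+\langle\hat u_s,\eta^1\rangle .$$
We have $\delta_*\le2h_*$ and $\bar\tau\le h_*$. So by (7) and (8), the second moment of the right side given $y$ is at most $Ch_*^2(1+y^2)$. Hence
$$\mathbb E(\hat\xi_s-\lambda_s\xi_s)^2\le\lambda_s^2\,\mathbb P(|y|\le h_*)+Ch_*^2\,\mathbb E\big[(1+y^{-2})\mathbf 1_{|y|>h_*}\big]\le Ch_* .$$
Now write
$$\hat B_t-B_t=\hat A^1\operatorname{diag}\big((\hat\xi_{ts}-\lambda_s\xi_{ts})_s\big)\hat A^{2\top}+\sum_s\xi_{ts}(\lambda_s\hat a_s\hat b_s^\top-a_sb_s^\top).$$
The first term has expected squared Frobenius norm at most $Crh_*$, since $\|\hat A^1\|\le C$ and the $\hat b_s$ are unit vectors. For the second, the bound is $Cr(\delta_*+\zeta)^2$, since the $\xi_{ts}$ are independent standard normals. Both are at most $Cr\rho$. Summing over $t$ and applying Markov's inequality, the error on this half is likely to be at most $CrT\rho$. The other half is symmetric.

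All steps take polynomial time except the search over a net in Lemma 3. Lemma 4 replaces that net when $T\ge C_*r^5$. ∎

It remains to prove the five lemmas. Lemmas 3–5 are conditional on a matrix $U$ satisfying (4).

**Lemma 1 (Least squares).** *Fix $\theta$ and $U\in\mathbb R^{d_1\times k}$ with orthonormal columns. Regress $R=\langle X,\theta\rangle+\varepsilon$ on $U^\top X$, using $m\ge k$ samples with $X\sim \mathrm N(0,I)$. The coefficient is distributed as*
$$U^\top\theta+\varsigma\,\gamma/\chi_{m-k+1},\qquad \varsigma^2=\sigma^2+\|(I-UU^\top)\theta\|^2,$$
*where $\gamma\sim \mathrm N(0,I_k)$ is independent of the chi variable.*

*Proof.* The residual $R-\langle U^\top X,U^\top\theta\rangle$ is $\mathrm N(0,\varsigma^2)$ and independent of $U^\top X$. Given the $m\times k$ design $G$, the error is thus $\mathrm N(0,\varsigma^2(G^\top G)^{-1})$. For every unit $z$, we have $z^\top(G^\top G)^{-1}z\sim\chi^{-2}_{m-k+1}$. So all one-dimensional marginals agree with those of the stated law, and these determine it. ∎

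For the next lemma, suppose we have estimates $\hat\theta_t$ and a fresh batch of $m$ samples for each $t\in\mathcal T_1$. The *corrected matrix* has columns
$$\hat\theta_t+\frac1m\sum_{i\in\text{batch of }t}(R_i-\langle X_i,\hat\theta_t\rangle)X_i .$$

**Lemma 2 (Subspace).** *Let $J=\lceil\log_2T\rceil$. Start from $\hat\theta_t=0$ and repeat the following $J$ times, using two fresh batches of size $\lfloor n/4J\rfloor$ per task. Form the corrected matrix from the first batch. Then use the second to refit each $\hat\theta_t$ by least squares in the top-$r$ left singular subspace of that matrix.*

*Finally, form corrected matrices $\tilde\Theta,\tilde\Theta'$ from two fresh batches of size $\lfloor n/4\rfloor$. Let $Q$ hold the top $r$ right singular vectors of $\tilde\Theta$, and let $U$ be an orthonormal basis for the range of $\tilde\Theta'Q$. Then (4) is likely.*

*Proof.* Let $L=\log(2T)$, $W=[w_t]_{t\in\mathcal T_1}$ and $\Theta=A^1W$. The constants below are chosen so that the failure probabilities sum to at most $\beta/100$.

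The $w_t$ are isotropic, and $\mathbb E\langle x,w\rangle^4=3\mathbb E(\sum_j x_j^2g_j^2)^2\le9\|x\|^4$. By [20, Theorem 1.1], the empirical second moment of $m$ i.i.d. vectors with these two properties is at least $I/2$ with probability $1-\beta'$, provided $m\ge C(r+\log(2/\beta'))$. Using also Gaussian tails and $r\le T$, we may condition on
$$\sigma_r(W)\ge c\sqrt T,\qquad\max_t\|w_t\|\le C\sqrt rL .$$

*Noise in a corrected matrix.* Put $f_t=\theta_t-\hat\theta_t$, $\ell_t^2=\sigma^2+\|f_t\|^2$ and $\ell=\max_t\ell_t$. Write the corrected matrix as $\Theta+\Xi$. We claim that for $m\ge L$ and any fixed $Q$ with $q$ orthonormal columns,
$$\mathbb E\|\Xi Q\|\le C\ell\sqrt{(d_1+q)/m}. \tag{10}$$
The residuals of task $t$ form a vector $z_t\sim \mathrm N(0,\ell_t^2I_m)$. Regressing each $X_i$ on its residual shows that column $t$ of $\Xi$ is distributed as
$$f_t\Big(\frac{\|z_t\|^2}{m\ell_t^2}-1\Big)+\frac{\|z_t\|}m\gamma_t,\qquad\gamma_t\sim \mathrm N\big(0,I-f_tf_t^\top/\ell_t^2\big),$$
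with $\gamma_t$ independent of $z_t$. (The column is zero if $\ell_t=0$.)

The first parts are independent and centered. Their contribution to $\Xi Q$ has expected squared Frobenius norm at most $2\ell^2q/m$. Given the $z_t$, the second parts are independent Gaussians with covariance at most $\max_t\|z_t\|^2m^{-2}I$. Adding independent Gaussians to reach this covariance can only increase the expected norm. So their contribution is at most $(\sqrt{d_1}+\sqrt q)\,\mathbb E\max_t\|z_t\|/m$. Since $\mathbb E\max_t\|z_t\|\le\ell(\sqrt m+\sqrt{2L})$, claim (10) follows.

*One round.* Let $P$ project onto the complement of the top-$r$ left singular subspace of $\Theta+\Xi$. Then $\|P\Theta\|\le\sigma_{r+1}(\Theta+\Xi)+\|\Xi\|\le2\|\Xi\|$. It follows that $\|PA^1\|\le C\|\Xi\|/\sqrt T$ and
$$\max_t\|P\theta_t\|\le C\sqrt rL\|\Xi\|/\sqrt T.$$
Since $m\ge cC_*rL^2$, the maximum of $T_0$ copies of $\chi_r/\chi_{m-r+1}$ has expectation at most $C$. To see this, take moments of order $2p$ with $p=\lceil L\rceil$, and use $\mathbb E\chi_r^{2p}\le(r+2p)^p$ and $\mathbb E\chi_\nu^{-2p}\le(\nu-2p)^{-p}$. By Lemma 1, and by (10) with $Q=I$, the next value $\ell^+$ satisfies
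$$\mathbb E[\ell^+\mid\text{past}]\le C\sigma+C\ell\sqrt{\frac{rL^2(d_1+T)}{mT}}\le C\sigma+\frac\ell2 .$$
The last step uses $mT\ge cN/L$ and the assumption on $N$. After $J$ rounds, Markov's inequality lets us assume $\ell\le C(\sigma+\sqrt rL/T)$.

*Final step.* Write $\tilde\Theta=\Theta+\Xi$ and $\tilde\Theta'=\Theta+\Xi'$. Given the past, $Q$ is independent of $\Xi'$. By (10) and Markov's inequality we may assume
$$\|\Xi\|\le C\sqrt{T\rho},\qquad\|\Xi'Q\|\le C\sqrt T\big(\sigma\sqrt{d_1/N}+1/T\big).$$
Then $\sigma_r(\Theta Q)\ge\sigma_r(\Theta)-2\|\Xi\|\ge c\sqrt T$. Hence $\sigma_r(WQ)\ge c\sqrt T$, and $\tilde\Theta'Q$ has rank $r$. The identity
$$(I-UU^\top)A^1WQ=-(I-UU^\top)\Xi'Q$$
now gives (4). ∎

Call a set $\mathcal L$ of unit vectors an *$\epsilon$-list* if, for every $s$, it contains a point within $\epsilon$ of $u_s$ or $-u_s$. An $\epsilon$-net of the sphere is an $\epsilon$-list, and one of size $(C/\epsilon)^r$ can be enumerated.

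**Lemma 3 (Initialization).** *For each $\delta_0>0$ there is a constant $\epsilon>0$ such that the following holds when $c_*$ is small enough. From an $\epsilon$-list of size at most $e^{C(\epsilon)r}$ that is independent of $\mathcal T_3$ and $\mathcal T_4$, one can compute $r$ pairs that are likely to be within $\delta_0$ of the pairs $(\pm u_s,\pm b_s)$ in each component, up to order.*

*Proof.* *The vectors $u_s$.* Define
$$\hat F(u)=\frac1{T_0}\sum_{t\in\mathcal T_3}\cos\langle u,V^1_t\rangle,\qquad\hat\Psi(u)=\hat F(\sqrt2u)^{-2}-2\hat F(u)^{-2}+1 .$$
Define $\Psi$ in the same way from $F(u)=\mathbb E\cos\langle u,Mw\rangle$. With $x=M^\top u$ and $Q=\sum_jx_j^2b_jb_j^\top$,
$$F(u)=\mathbb E e^{-Y^\top QY/2}=\det(I+Q)^{-1/2}\ge e^{-\|x\|^2/2}.$$
Let $\mathsf e_k$ be the elementary symmetric polynomials in the eigenvalues of $Q$. For unit $u$, (5) gives
$$\Psi(u)=\sum_{k\ge2}(2^k-2)\mathsf e_k\ge2\mathsf e_2=\sum_{i\ne j}x_i^2x_j^2\big(1-\langle b_i,b_j\rangle^2\big)\ge c\big(\|x\|^2-\|x\|_\infty^2\big).$$
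Thus $\Psi(u)\ge c\min_{s,\pm}\|u\pm u_s\|^2$. Also $\Psi(\pm u_s)=0$, and $\Psi$ is $C$-Lipschitz on the sphere because $F$ is Lipschitz and bounded below.

By (7), $|\mathbb E\hat F-F|\le C\bar\tau$ on the ball of radius $\sqrt2$. By Hoeffding's inequality and $T\ge r/c_*$, it is likely that $|\hat\Psi-\Psi|\le\epsilon$ on all of $\mathcal L$. Keep the points with $\hat\Psi\le C'\epsilon$, where $C'$ exceeds the Lipschitz constant by one. Then every $s$ is represented, and every kept point is within $C\sqrt\epsilon$ of some $\pm u_s$. Select a maximal subset whose points are $c_0/2$-separated up to sign. By (5), for small $\epsilon$ it has exactly one point for each $s$.

*The vectors $b_s$.* For the selected point $u$ near $\pm u_s$, let $v$ be the top eigenvector of
$$\frac1{T_0}\sum_{t\in\mathcal T_4}\cos\langle u,V^1_t\rangle\,(I-Y_tY_t^\top).$$
By (7), $\langle u,V^1\rangle$ is within $C(\sqrt\epsilon+\bar\tau)$ of $\pm\lambda_sw_s$ in $L^2$. Apply Cauchy–Schwarz to each quadratic form. The mean of the matrix is then within $C(\sqrt\epsilon+\bar\tau)$, in operator norm, of
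$$\mathbb E\big[e^{-\lambda_s^2g_s^2/2}(I-YY^\top)\big]=\lambda_s^2(1+\lambda_s^2)^{-3/2}\,b_sb_s^\top .$$
The quadratic forms of the summands are sub-exponential. By Bernstein's inequality on a $1/4$-net, all $r$ matrices are within $\epsilon$ of their means, except with probability $2r\,9^{d_2}e^{-cT\epsilon^2}$. This is likely because $T\ge d_2/c_*$. The Davis–Kahan theorem gives $\min_\pm\|v\pm b_s\|\le C(\sqrt\epsilon+\bar\tau)\le\delta_0$. ∎

**Lemma 4 (A short list).** *For each $\epsilon>0$, if $T\ge C(\epsilon)r^5$, one can compute from $\mathcal T_2$, in polynomial time, a set of size $(2r)^{C(\epsilon)}$ that is likely to be an $\epsilon$-list.*

*Proof.* Let $H=MM^\top=\mathbb E V^1V^{2\top}$. The columns $o_j$ of $H^{-1/2}M$ are orthonormal. On the Euclidean space of symmetric matrices, define
$$\mathcal M(G)=\mathbb E\big[(V^{1\top}GV^2)V^3V^{4\top}\big],\qquad \mathcal K(G)=H^{-1/2}\mathcal M(H^{-1/2}GH^{-1/2})H^{-1/2}-\operatorname{tr}(G)I .$$
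By conditional independence, each $V^i$ in $\mathcal M$ may be replaced by $Mw$. We have $\mathbb Ew_i^4=9$ and $\mathbb Ew_i^2w_j^2=1+2\langle b_i,b_j\rangle^2$ for $i\neq j$. So in the basis $(o_j)$,
$$\mathcal K(G)_{ii}=6G_{ii}+2\sum_j\langle b_i,b_j\rangle^2G_{jj},\qquad\mathcal K(G)_{ij}=\big(2+4\langle b_i,b_j\rangle^2\big)G_{ij}\quad(i\ne j).$$
The matrix $(\langle b_i,b_j\rangle^2)_{ij}$ is positive semidefinite, so the eigenvalues of $\mathcal K$ on diagonal matrices are at least $6$. By (5), the others are at most $6-c$. Hence the top-$r$ eigenprojector $\Pi$ of $\mathcal K$ has range $\operatorname{span}\{o_jo_j^\top\}$. The same formulas give $\|\mathcal M\|\le Cr$.

Estimate $H$ and $\mathcal M$ by sample means, symmetrized over the replicas. By (7), each entry has variance at most $C/T$. By Markov's inequality we may assume that the Frobenius errors are at most $Cr/\sqrt T$ and $Cr^2/\sqrt T$. The plug-in estimate then satisfies $\|\hat{\mathcal K}-\mathcal K\|\le Cr^2/\sqrt T$. By Davis–Kahan, its top-$r$ projector satisfies
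$$\|\hat\Pi-\Pi\|_F\le Cr^{5/2}/\sqrt T\le\epsilon',$$
where $\epsilon'$ is a small multiple of $\epsilon$.

Draw a standard Gaussian $G$ in the space of symmetric matrices. Take the top eigenvector $o$ of the matrix $\hat\Pi(G)$, and add the normalization of $\hat H^{-1/2}o$ to the list. To analyze one draw, fix $s$ and write $G=\gamma\,o_so_s^\top+G'$, with $\gamma\sim \mathrm N(0,1)$ independent of $G'$. Then
$$\mathbb E\|\hat\Pi(G')\|\le\mathbb E\|\Pi(G')\|+\epsilon'\le\mu:=1+\sqrt{2\log2r}.$$
So the event $\{\|\hat\Pi(G')\|\le2\mu,\ \gamma\ge2\mu/\epsilon'\}$ has probability at least $(2r)^{-C(\epsilon)}$. On this event, $\|\hat\Pi(G)/\gamma-o_so_s^\top\|\le2\epsilon'$. Since $H^{-1/2}o_s=M^{-\top}e_s$, the added point is within $C\epsilon'\le\epsilon$ of $\pm u_s$. Polynomially many independent draws cover every $s$ with the required probability. ∎

**Lemma 5 (One round of localization).** *There are constants $\alpha,c_1,\delta_0,C_1$ with the following property. Let $u,v$ be unit vectors with $\|u-u_s\|,\|v-b_s\|\le\delta\le\delta_0$. Let $h=\delta+\bar\tau$ and $j\ge1$. After update (3) with $m\ge C_1jd_2h/\delta^2$ fresh tasks, both errors are at most $(1-c_1)\delta$, with probability at least $1-\beta/(200j^2d_2)$.*

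*Proof.* *Means.* Write $Y=yv+Y_\perp$, so that $g_i=y\langle b_i,v\rangle+\langle b_i,Y_\perp\rangle$ with $Y_\perp$ independent of $y$. By (2),
$$\mathbb E[k_h(y)g_i^2]=1-\langle b_i,v\rangle^2,\qquad\mathbb E[l_h(y)g_i^2Y_\perp]=\langle b_i,v\rangle(I-vv^\top)b_i .$$
Let $x=M^\top u=\lambda_se_s+O(\delta)$ and $S_v=M\operatorname{diag}\big((1-\langle b_i,v\rangle^2)_i\big)M^\top$. By (6),
$$\mathbb E\Gamma=S_vu,\qquad\mathbb E\Lambda=\sum_ix_i^2\langle b_i,v\rangle(I-vv^\top)b_i .$$
We have $1-\langle b_s,v\rangle\le\delta^2/2$. This gives $S_vu_s=O(\delta^2)$ and $(I-vv^\top)b_s=b_s-v+O(\delta^2)$. In addition, $\|S_v-S_{b_s}\|\le C\delta$ and $\sum_{i\ne s}x_i^2\le C\delta^2$. Therefore
$$\mathbb E\Gamma=S_{b_s}(u-u_s)+O(\delta^2),\qquad\mathbb E\Lambda=-\lambda_s^2(v-b_s)+O(\delta^2). \tag{11}$$
The matrix $S_{b_s}$ is positive semidefinite with kernel $\mathbb Ru_s$. By (5), its other eigenvalues lie in $[c,C]$. Choose $\alpha\le1$ and $c_1>0$ so that $\alpha\lambda_s^2$ and the nonzero eigenvalues of $\alpha S_{b_s}$ lie in $[4c_1,1]$.

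*Fluctuations.* For $|y|\le h$ we have $|g_s|_y\le h+C\delta$. So (7) gives $|\langle u,V^i\rangle|_y\le Ch$, and $|\langle z,V^i\rangle|_y\le C$ for every unit $z$. Moreover, $|k_h|\le C/h$, $|l_h|\le C/h^2$ and $\mathbb P(|y|\le h)\le h$. Let $\Upsilon$ be either $\Gamma-\mathbb E\Gamma$ or $\Lambda-\mathbb E\Lambda$. Hölder's inequality, applied conditionally on $y$, yields
$$\mathbb E\langle z,\Upsilon\rangle^2\le Ch,\qquad\mathbb E\langle z,\Upsilon\rangle^4\le Ch\qquad(\|z\|=1).$$
The vector $\Upsilon$ has dimension at most $d_2$. Let $D=\|\sum_{t\le m}\Upsilon_t\|^2$, so that $\mathbb ED\le Cmd_2h$. In the expansion of $D$, the diagonal and off-diagonal sums are uncorrelated. Since $mh\ge d_2$,
$$\operatorname{Var}D\le m\,\mathbb E\|\Upsilon\|^4+2m^2\|\mathbb E\Upsilon\Upsilon^\top\|_F^2\le Cmd_2^2h+Cm^2d_2h^2\le Cm^2d_2h^2 .$$
By Chebyshev's inequality, $\mathbb P(D>C'jmd_2h)\le\beta/(400j^2d_2)$ for a suitable constant $C'$. Take $C_1\ge C'/c_1^2$. Then, with the stated probability, $\bar\Gamma$ and $\bar\Lambda$ are both within $c_1\delta$ of their means.

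*Contraction.* The component of $u-u_s$ along $u_s$ has size at most $\delta^2/2$. So by (11), both errors before normalization are at most $(1-3c_1)\delta+C\delta^2$. For a unit vector $z$ and a small vector $f$,
$$\frac{z+f}{\|z+f\|}=z+(I-zz^\top)f+O(\|f\|^2).$$
Normalization therefore adds at most $C\delta^2$. The claim follows for small $\delta_0$. ∎

## Appendix C. Proof of Theorem 2

Let $k\le|S|$ be the dimension of the selected span, and let $\omega^2$ be the minimum of $\|\Sigma^{1/2}(\theta_0-x)\|^2$ over $x$ in that span. Apply Lemma 1 after whitening. Given $Z_0$, the expected excess risk is
$$\omega^2+\frac{(\sigma^2+\omega^2)k}{N_2-k-1}\le2\omega^2+\frac{2\sigma^2|S|}{N_2}.$$
The choice $x=\sum_{s\in S}g_{0s}\xi_{0s}\hat A^1_s$ gives
$$\mathbb E\omega^2\le\kappa\Big(\sum_{s\notin S}g_{0s}^2+\delta^2\|Y_0\|^2\Big).$$
Let $\hat g=\hat A^{2\top}Y_0$, so that $\|\hat g-g_0\|\le\delta\|Y_0\|$. By the definition of $S$,
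$$\begin{aligned}\sum_{s\notin S}g_{0s}^2+\frac{\sigma^2|S|}{N_2}&\le2\sum_s\min\Big\{\hat g_s^2,\frac{\sigma^2}{N_2}\Big\}+2\|\hat g-g_0\|^2\\&\le4\sum_s\min\Big\{g_{0s}^2,\frac{\sigma^2}{N_2}\Big\}+6\|\hat g-g_0\|^2 .\end{aligned}$$
Combining the three displays proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Here $c,C$ are absolute constants, and $a_s,b_s$ are the orthonormal columns of $A^1,A^2$. It suffices to prove each bound under a prior on $A$, and we may reveal extra information to the estimator. We twice use the following consequence of Markov's inequality: if each of $r$ events has probability at least $1/2$, then with probability at least $1/3$ at least $r/4$ of them occur. Lemmas 6 and 7 are proved at the end.

**Reduction to one component.** Fix $A^1$ and $A^3$, and draw $A^2$ uniformly among matrices with orthonormal columns. To study component $s$, reveal $b_j$ and $\xi_{tj}$ for all $j\ne s$ and all $t$. Then $b=b_s$ is uniform on the unit sphere of a known space of dimension
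$$p=d_2-r+1\ge\max\{2,\ r,\ d_2/2\}.$$
Subtract the known components from the responses. By sufficiency, the data then amount to independent randomization together with $(Y_t,\nu_t,W_t)_{t\le T}$, where
$$W_t=\langle b,Y_t\rangle\xi_{ts}+\nu_t\gamma_t,\qquad\nu_t=\sigma\Big(\sum_{i:t(i)=t}\langle a_s,X_i\rangle^2\Big)^{-1/2},$$
and the $\gamma_t$ are independent standard normals. A task with no samples has $\nu_t=\infty$ and contributes no observation $W_t$. The $\nu_t$ are independent of $(b,Y,\xi)$. For $\sigma>0$, Jensen's inequality gives $\mathbb E\nu_t^{-1}\le1/\tau$.

Let $P_b$ be the law of these data. Let $Q_{b_0}$ be the law under which, instead, $W_t\sim \mathrm N(0,\langle b_0,Y_t\rangle^2+\nu_t^2+\Delta^2)$ given $(Y_t,\nu_t)$. For $\|b-b_0\|\le\Delta\le1/2$, Lemma 7 gives
$$\mathrm{KL}(P_b\|Q_{b_0})\le CT\Delta^2\min\{1/\Delta,\ 1/\tau\}. \tag{12}$$

**Part (b).** Take $\Delta=\min\{1/2,\max\{p/T,\sqrt{\tau p/T}\}\}$. Then (12) is at most $Cp$. Apply Lemma 6 to the list formed by the normalized columns of $\hat A^2$ and their negatives, projected onto the $p$-dimensional space. With probability at least $3/4$, all of them are at distance more than $c\Delta$ from $b_s$. This holds for every $s$, and $\Delta\ge c\min\{1,\delta_*\}$. Part (b) follows.

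**Part (a), the terms $T\tau$ and $d_2$.** Let $h=\min\{1/2,\max\{\tau,p/T\}\}$ and define the events
$$E_{st}=\big\{\|\hat B_t^\top a_s-\xi_{ts}b_s\|\ge1/2,\ \ |g_{ts}|\le5h\big\}.$$
We show that $\mathbb P(E_{st})\ge ch$. At least one of the following two cases applies.

*Case $h\le\tau$.* Reveal $b$ as well. By Markov's inequality, $\mathbb P(\nu_t\ge\tau/2)\ge1/2$. So the event $\{\nu_t\ge\tau/2,\ |g_{ts}|\le h\}$ has probability at least $ch$. On this event, the posterior of $\xi_{ts}$ is Gaussian with variance $\nu_t^2/(g_{ts}^2+\nu_t^2)\ge1/5$. Hence any estimate of $\xi_{ts}$ errs by at least $1/2$ with conditional probability at least $c$.

*Case $h\le p/T$.* Reveal the noiseless values $W_{t'}=g_{t's}\xi_{t's}$ for all tasks $t'$. The noisy values can be simulated from these. Also reveal the point $b_0$ of Lemma 6, with $\Delta=h$. Let $\mathcal D$ consist of everything available to the estimator, including its randomization, except $(Y_t,W_t)$.

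Let $b'$ be a conditionally independent copy of $b$ given $\mathcal D$, and put $\ell=\|b-b'\|$. Then $\ell\le2h\le1$. The noiseless form of (12) is at most $CTh\le Cp$, and $b'$ is a randomized estimator of $b$. So Lemma 6 gives $\mathbb P(\ell\ge ch)\ge3/4$.

Put $\pi(\mathcal D,b)=\mathbb P(E_{st}\mid\mathcal D,b)$, and fix $\mathcal D,b,b'$ with $\ell>0$. The variables $\langle b-b',Y_t\rangle$ and $\langle b+b',Y_t\rangle$ are independent centered normals. Their standard deviations are $\ell$ and a number in $[\sqrt3,2]$. With probability at least $c\ell$, the first lies in $[3\ell,4\ell]$ and the second in $[-\ell,\ell]$. In that case,
$$g=\langle b,Y_t\rangle\in[\ell,\tfrac52\ell],\qquad g'=\langle b',Y_t\rangle\in[-\tfrac52\ell,-\ell],$$
and in particular $|g|,|g'|\le5h$.

For such $Y_t$, the density of $W_t$ is at least $c/\ell$ on $[\frac52\ell,3\ell]$ under both $b$ and $b'$. For $W_t$ in this interval, the two possible targets are $(W_t/g)b$ and $(W_t/g')b'$. Here $W_t/g\ge1$, $W_t/g'\le-1$ and $\langle b,b'\rangle\ge0$. The targets are therefore at distance at least $\sqrt2$, and the estimate misses one of them by at least $1/2$.

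Integrating over $(Y_t,W_t)$ gives $\pi(\mathcal D,b)+\pi(\mathcal D,b')\ge c\ell$. The two terms have the same expectation, so $\mathbb P(E_{st})\ge c\,\mathbb E\ell\ge ch$.

*Summing over $s$ and $t$.* Let $J=\sum_{s,t}\mathbf 1_{E_{st}}$, so that $\mathbb EJ\ge crTh$. The $g_{ts}$ are i.i.d. standard normals, so $J$ is at most a binomial variable with mean at most $4rTh$. Since $Th\ge1/2$, this gives $\mathbb EJ^2\le C(rTh)^2$. By the Paley–Zygmund inequality, $J\ge crTh$ with probability at least $c$. On that event, orthonormality of the $a_s$ gives
$$\|\hat B-B\|_F^2\ge J/4\ge cr\min\{T,\ T\tau+d_2\}. \tag{13}$$

**Part (a), the term $d_1\tau^2$.** If $d_1<2r$, then $\min\{T,d_1\tau^2\}\le\min\{T,T\tau+d_2\}$, and (13) suffices. So let $d_1\ge2r$ and $\sigma>0$. Fix $A^2$ and $A^3$, and draw $A^1$ uniformly. Reveal all $\xi_t$ and all $a_j$ with $j\ne s$. Then $a_s$ is uniform on the unit sphere of a space of dimension $p'=d_1-r+1\ge\max\{2,d_1/2\}$.

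Since $\mathbb Ew_{ts}^2=1$, the divergence between the data laws for two values $a,a_0$ of this column is $N\|a-a_0\|^2/(2\sigma^2)$. Lemma 6 therefore applies with $\Delta=\min\{1/2,\sigma\sqrt{p'/N}\}$. Apply it to
$$\tilde a_s=\sum_t\xi_{ts}\hat B_tb_s\Big/\sum_t\xi_{ts}^2 .$$
With probability at least $1/2$, both $\|\tilde a_s-a_s\|\ge c\Delta$ and $\sum_t\xi_{ts}^2\ge cT$. By orthonormality of the $b_s$ and Cauchy–Schwarz,
$$\|\hat B-B\|_F^2\ge\sum_{s,t}\|\hat B_tb_s-\xi_{ts}a_s\|^2\ge\sum_s\|\tilde a_s-a_s\|^2\sum_t\xi_{ts}^2 .$$
With probability at least $1/3$, this is at least $crT\Delta^2\ge cr\min\{T,d_1\tau^2\}$. Taking the larger of this bound and (13) proves part (a). ∎

**Lemma 6 (Fano's inequality on a cap).** *Let $p\ge2$ and $0<\Delta\le1/2$. Let $b$ be uniform on the unit sphere of $\mathbb R^p$. Given $b$, let $b_0$ be uniform on the cap $\{x:\|x\|=1,\ \|x-b\|\le\Delta\}$, and independently let the data have law $P_b$. Suppose there are laws $Q_{b_0}$ with $\mathrm{KL}(P_b\|Q_{b_0})\le C_0p$ whenever $\|b-b_0\|\le\Delta$.*

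*Then there is $\epsilon=\epsilon(C_0)>0$ such that any list of at most $2p$ points, computed from the data, $b_0$ and independent randomness, contains a point within $\epsilon\Delta$ of $b$ with probability at most $1/4$.*

*Proof.* Let $\mathbb Q$ be the joint law in which the data are drawn from $Q_{b_0}$ instead. Under $\mathbb Q$, given the data and $b_0$, the vector $b$ is uniform on the cap of radius $\Delta$ about $b_0$.

A ball of radius $\epsilon\Delta$ meets the sphere inside a cap of radius $2\epsilon\Delta$. A cap of angle $\phi\le\pi/2$ has measure proportional to $\int_0^\phi\sin^{p-2}x\,dx$. Using $2x/\pi\le\sin x\le x$, the ratio of the measures of the two caps is at most $(5\epsilon)^{p-1}$. So the success event $E$ satisfies
$$\mathbb Q(E)\le2p(5\epsilon)^{p-1}\le(20\epsilon)^{p-1}.$$
The data processing inequality gives $\mathbb P(E)\log(1/\mathbb Q(E))\le C_0p+\log2$. A small $\epsilon$ yields the claim. ∎

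**Lemma 7 (Divergence bound).** *Let $b,b_0$ be unit vectors with $\|b-b_0\|\le\Delta$, where $0<\Delta\le1/2$. Let $\nu\ge0$, $H=\sqrt{\nu^2+\Delta^2}$ and $Y\sim \mathrm N(0,I)$. Then*
$$\mathbb E\,\mathrm{KL}\Big(\mathrm N(0,\langle b,Y\rangle^2+\nu^2)\,\Big\|\,\mathrm N(0,\langle b_0,Y\rangle^2+H^2)\Big)\le C\Delta^2/H .$$

*Proof.* Let $g=\langle b,Y\rangle$ and write $\langle b_0,Y\rangle=\mu g+\sqrt{1-\mu^2}\,\gamma$, where $\gamma$ is an independent standard normal. Here $\mu\ge7/8$ and $1-\mu^2\le\Delta^2$. Call the two variances $v$ and $v_0$, and put $q=g^2+H^2$ and $G=1+|\gamma|$. Then $q/(CG^2)\le v_0\le CG^2q$, and
$$|v-v_0|\le\Delta^2(1+g^2+\gamma^2)+2\Delta|g\gamma|\le CG^2\Delta(1+|g|)\sqrt q .$$
The ratio $x=v/v_0$ therefore satisfies
$$(x-1)^2\le\frac{CG^8\Delta^2(1+g^2)}{q},\qquad \frac1x\le CG^2\Big(1+\frac{H^2}{g^2}\Big).$$
The divergence equals $\frac12(x-1-\log x)$, which is at most $C(x-1)^2(1+x^{-1/4})$ for all $x>0$. Since $\mathbb EG^9\le C$ and $(1+g^2)\varphi(g)\le C$, its expectation is at most
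$$C\Delta^2\int_{\mathbb R}\frac{1+|H/g|^{1/2}}{g^2+H^2}\,dg\le\frac{C\Delta^2}H .\qquad∎$$
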